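# THE COMPLEXITY OF MONOTONE VARIATIONAL INEQUALITIES UNDER ERROR BOUNDS FOR THE DUAL GAP FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider continuous monotone variational inequalities on compact convex subsets of a ball of radius $R$. The mapping has a concave modulus $\omega$, and the dual gap function satisfies $G(x)\ge\psi(\operatorname{dist}(x,X^*))$ with $\psi(s)/s$ nondecreasing. The solution set $X^*$ need not be a singleton. Assuming that the condition number $R\omega(R)/\psi(2R)$ exceeds an absolute constant, we determine the dimension-free number of evaluations needed to come within $\varepsilon$ of $X^*$. Up to absolute factors in the count and in $\varepsilon$, it is $\int_\varepsilon^R s\,\delta(s)^{-2}ds$, where $\delta(s)\omega(\delta(s))=s\psi(s)/R$. A restarted extragradient method attains this bound, and the lower bound holds for all randomized methods. Among these classes, only those with a Lipschitz mapping and a linear error bound admit dimension-free linear convergence. A Lipschitz mapping with quadratic growth requires $\Theta(1/\varepsilon)$ evaluations, and this remains true, up to a logarithm, for convex–concave saddle problems. A bounded continuous mapping with a linear error bound requires $\Theta(1/\varepsilon^2)$ evaluations.

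**Key words:** *dual gap function, global error bound, weak sharpness, oracle complexity, extragradient method*

**Mathematics Subject Classification:** *90C33, 90C60, 65K15*

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty compact convex set, and let $F:X\to\mathbb R^n$ be continuous and monotone. The *variational inequality problem* (VIP) asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$

Its solution set $X^*$ is nonempty. It consists of the zeros in $X$ of the convex *dual gap function*

$$G(x)=\sup\{\langle F(y),x-y\rangle\mid y\in X\};$$

see [6]. We are interested in error bounds

$$G(x)\ge\psi(\operatorname{dist}(x,X^*)),\quad\forall x\in X.\tag{1.2}$$

The case $\psi(s)=\alpha s$ is the global error bound of [13, 23, 24]. Zhou, Xiu, Wu and Luo [24] expressed the largest $\alpha$ through subderivatives of $G$. For polyhedral $X$, with $G$ differentiable on $X^*$, they related this bound to weak sharpness, minimum principle sufficiency and linear regularity. Bounds of higher order were studied in [3]. Such conditions are sought because they are expected to make (1.1) easier to solve. We ask by how much they do so.

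For convex minimization with power growth the optimal rates are known [15, 20]. Sharp growth gives linear convergence for Lipschitz objectives. Quadratic growth gives it for smooth objectives, whether or not the minimizer is unique [5].

For VIPs, the averaged extragradient method reduces $G$ at a known rate without any growth assumption [14]; see [19] for lower bounds. Restarts give linear convergence for matrix games [8] and sharp primal–dual problems, with matching bilinear lower bounds [1]. Other linear rates rest on growth of a smoothed gap [7, 12] or uniform growth of augmented Lagrangians [4]. These hypotheses differ from (1.2). To our knowledge, the complexity under (1.2) has not been determined outside the case of a Lipschitz mapping and linear $\psi$.

We determine it for general moduli and growth functions. Suppose that $X$ lies in the ball of radius $R$ and that

$$\|F(x)-F(y)\|\le\omega(\|x-y\|),\quad\forall x\ne y\in X.\tag{1.3}$$

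Here $\omega$ is concave and nondecreasing, and $\psi(s)/s$ is nondecreasing. Define $\delta$, $K$ and $I$ by

$$\delta(s)\,\omega(\delta(s))=\frac{s\psi(s)}R,\qquad K(s)=\frac{s^2}{\delta(s)^2},\qquad I(\varepsilon)=\int_\varepsilon^RK(s)\frac{ds}s.\tag{1.4}$$

Assume that $R\omega(R)/\psi(2R)$ exceeds an absolute constant. Theorem 4.2 shows that the optimal dimension-free number of evaluations of $F$ is $I(\varepsilon)$, up to absolute factors in the count and in $\varepsilon$. For $\omega(t)=Ht^\nu$ and $\psi(s)=\alpha s^p$, with $0\le\nu\le1\le p$ and $p>\nu$, it has order

$$\left(\frac{HR}{\alpha\,\varepsilon^{p-\nu}}\right)^{2/(1+\nu)}.$$

Thus both linear convergence results quoted for minimization fail, in dimension-free form, for monotone VIPs. Weak sharpness does give linear convergence for bounded mappings. So the global error bound and weak sharpness, equivalent in the setting of [24], lead in general to exponentially different complexities.

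The upper bound follows by restarting the extragradient method [11, 14]. As in [18], the error of each run is measured against the initial distance to $X^*$.

The main work is the lower bound. We hide the constraints defining $X^*$ so that each evaluation discloses only two of them, although $G$ detects them all. Random rotations are used in the standard way [2, 17, 22]. A hard monotone mapping defined through its inverse, with values in a simplex, also appears in [21] for a different problem class. The additional devices needed here are a coupling that masks the undisclosed constraints and a second copy of the system that cancels the loss of growth caused by smoothing.

Section 2 fixes the model and collects three lemmas. Section 3 constructs the worst-case problems. Section 4 proves the complexity bounds and treats saddle problems. Section 5 concludes.

We write $\mathbb B$ for the closed Euclidean unit ball, $P_S$ for the projection onto $S$, and $N_S$ for its normal cone. Inequalities between vectors and the parts $u_+$ and $u_-=(-u)_+$ are understood entrywise. Superscripts on vectors are labels.

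## 2 Preliminaries

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Constant moduli are allowed. The ratio $\omega(t)/t$ is nonincreasing, and $t\mapsto t\omega(t)$ is an increasing bijection of $(0,\infty)$.

A *growth function* is a continuous function $\psi:[0,\infty)\to[0,\infty)$ for which $\psi(s)/s$ is positive and nondecreasing on $(0,\infty)$. In particular, $\psi(s/\lambda)\le\psi(s)/\lambda$ for $\lambda\ge1$. By (1.4),

$$K(s)=R\cdot\frac s{\psi(s)}\cdot\frac{\omega(\delta(s))}{\delta(s)},\tag{2.1}$$

so $K$ is nonincreasing.

A *method with $N$ evaluations* knows $X,\omega,\psi$ and $\varepsilon$. It chooses $x_1,\dots,x_N\in X$ successively, receives each $F(x_k)$, and returns $x_{N+1}\in X$. Each choice is an arbitrary measurable function of the earlier answers and a random seed.

Let $\mathcal N(\varepsilon)$ be the least $N$ with the following property. For every dimension and every nonempty compact convex $X\subseteq R\mathbb B$, some method with $N$ evaluations achieves $\operatorname{dist}(x_{N+1},X^*)\le\varepsilon$ with probability at least $1/2$ for each continuous monotone $F$ satisfying (1.2) and (1.3).

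**Lemma 2.1** (weighted Hardy inequality [10, Chapter IX]). *If $\lambda_i>0$ and $c_i\ge0$ for $1\le i\le m$, then*

$$\sum_i\lambda_i\left(\frac{\sum_{l\ge i}\lambda_lc_l}{\sum_{l\ge i}\lambda_l}\right)^2\le4\sum_i\lambda_ic_i^2.$$

This is the usual statement with the order of the indices reversed.

**Lemma 2.2.** *Let $Z$ be a closed convex set containing a point $z_0$ with $\|z_0\|\le\rho/2$. Then $\operatorname{dist}(x,Z\cap\rho\mathbb B)\le4\operatorname{dist}(x,Z)$ for all $x\in\rho\mathbb B$.*

*Proof.* Put $z=P_Z(x)$, $d=\|x-z\|$ and $\theta=d/(d+\rho/2)$. The point $z'=(1-\theta)z+\theta z_0$ belongs to $Z\cap\rho\mathbb B$. Moreover, $\|z-z'\|=\theta\|z-z_0\|\le\theta\|x-z_0\|\le3d$. □

**Lemma 2.3.** *Let $V$ be uniformly distributed among the $n\times d$ matrices with orthonormal columns $V_1,\dots,V_d$, where $n>d$. For $1\le j\le J$, let $z_j\in\rho\mathbb B$ be a measurable function of the first $k_j$ columns. With probability at least $1-Jd\rho^2/(\tau^2(n-d))$,*

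$$|\langle V_l,z_j\rangle|\le\tau\quad\text{for all }j\text{ and all }l>k_j.$$

*Proof.* Given the first $k_j$ columns, $V_l$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Hence $\mathbb E\langle V_l,z_j\rangle^2\le\rho^2/(n-d)$. Apply Markov's inequality and a union bound. □

## 3 Worst-Case Problems

In this section $N\ge0$ is an integer, $\omega$ is a modulus with $\omega(1)=1$, and $\varphi$ is a growth function with $\varphi(t)\le t/2$. Define

$$r_1=1,\qquad h_i\omega(h_i)=r_i\varphi(r_i),\qquad r_{i+1}^2=r_i^2-h_i^2.\tag{3.1}$$

Since $\omega(t)\ge\min\{t,1\}$, we have $h_i^2\le r_i^2/2$. So the recursion is well defined, and $r_i$ decreases to zero. Put

$$\mu_i=\omega(h_i),\qquad E_i=\mu_ih_i,\qquad\sigma_i=\frac{E_i}{r_i^2}=\frac{\varphi(r_i)}{r_i}.$$

The sequences $h_i$, $E_i$ and $\sigma_i$ are nonincreasing, and $\sum_{l\ge i}h_l^2\le r_i^2$. Fix $m$ such that $r_{m+1}\le r_{N+1}/2$.

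### 3.1 Construction

Let $Y=(\mathbb R^2)^m$, with elements $u=(u_1,\dots,u_m)$ and nonnegative orthant $Y_+$. Write $\mathbf 1=(1,1)$ and

$$\Pi=\Big\{\pi\in\mathbb R^m_+\ \Big|\ \sum_i\pi_i\le1\Big\}.$$

Define linear maps $A,B:\mathbb R^m\to Y$ and $M:\mathbb R^m\to\mathbb R^m$ by

$$(A\pi)_i=\mu_i\pi_i\mathbf 1,\qquad(B\pi)_i=3h_i\Big(\sum_{l\le i}\pi_l\Big)\mathbf 1,\qquad(M\pi)_i=E_i\sum_{l\le i}\pi_l-\sum_{l>i}E_l\pi_l.$$

For $u,w\in Y$, consider the affine variational inequality in $(\pi,q)\in\Pi\times Y_+$ given by

$$A^\top u+B^\top q-M\pi\in N_\Pi(\pi),\qquad w-B\pi-q\in N_{Y_+}(q).\tag{3.2}$$

The off-diagonal part of $M$ is skew-symmetric, so $\langle M\pi,\pi\rangle=\sum_iE_i\pi_i^2$. Thus (3.2) is strongly monotone. It has a unique solution $\mathcal S(u,w)$, which depends continuously on $(u,w)$. If $\Delta$ denotes differences between two inputs and between their solutions, then

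$$\sum_iE_i(\Delta\pi_i)^2+\|\Delta q\|^2\le\langle A\Delta\pi,\Delta u\rangle+\langle\Delta q,\Delta w\rangle.\tag{3.3}$$

Also, $\mathcal S(u,w)=0$ whenever $u,w\le0$.

Let $V:Y\to\mathbb R^n$ be a linear isometry, and define $b\in Y$ by $b_i=(2-\frac i{2m})h_i\mathbf 1$. For $x=(x^1,x^2,x^3)\in(\mathbb R^n)^3$, set

$$u^j=V^\top x^j+b\quad(j=1,2),\qquad(\pi^1,q^1)=\mathcal S(u^1,u^1),\qquad(\pi^2,q^2)=\mathcal S(u^2,u^2+2q^1),$$

$$F(x)=\big(V(A\pi^1+q^1)+x^3,\ \ V(A\pi^2+q^2)-x^3,\ \ x^2-x^1\big).\tag{3.4}$$

The feasible set in this section is $X=30\mathbb B\subset\mathbb R^{3n}$. The mapping $F$ vanishes on

$$Z=\{x\mid x^1=x^2,\ x^3=0,\ V^\top x^1+b\le0\}.$$

This is a closed convex cone translated by $x^*=(-Vb,-Vb,0)$. Since $\|b\|^2\le8$, we have $\|x^*\|\le4$.

**Lemma 3.1.** *The mapping $F$ is continuous and monotone. There is an absolute constant $C_1\ge1$ such that $F$ satisfies (1.3) on $X$ with modulus $C_1\omega$.*

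*Proof.* Continuity follows from that of $\mathcal S$. For two points of $X$ at distance $t>0$, put

$$Q_j=\sum_iE_i(\Delta\pi^j_i)^2+\|\Delta q^j\|^2,\qquad T_j=\|A\Delta\pi^j\|.$$

The linear map $x\mapsto(x^3,-x^3,x^2-x^1)$ is skew-symmetric. Applying (3.3) twice therefore gives

$$\langle\Delta F,\Delta x\rangle\ge Q_1+Q_2-2\langle\Delta q^1,\Delta q^2\rangle\ge\|\Delta q^1-\Delta q^2\|^2\ge0.$$

Inequality (3.3) also gives $Q_1\le T_1t+t\sqrt{Q_1}$ and $Q_2\le T_2t+(t+2\sqrt{Q_1})\sqrt{Q_2}$. Hence

$$Q_1\le2T_1t+t^2,\qquad Q_2\le2T_2t+2t^2+8Q_1.\tag{3.5}$$

If $h_i\le t$, then $\mu_i\le\omega(t)$. If $h_i>t$, then $\mu_i^2\le E_i\omega(t)/t$. Since $\|\Delta\pi^j\|^2\le2$, it follows that

$$T_j^2=2\sum_i\mu_i^2(\Delta\pi_i^j)^2\le4\omega(t)^2+\frac{2\omega(t)}tQ_j.\tag{3.6}$$

We have $t\le60$, and hence $t\le60\omega(t)$. For $j=1$, (3.5) and (3.6) yield $T_1^2\le4\omega(t)T_1+124\omega(t)^2$. Thus $T_1=O(\omega(t))$ and $Q_1=O(t\omega(t))$, with absolute constants. Substituting this into (3.5) and (3.6) gives the same estimates for $j=2$. Every term of $\Delta F$ is therefore $O(\omega(t))$. □

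### 3.2 Dual gap function

We bound $G$ from below by choosing test points $y$ in its definition.

**Lemma 3.2.** *Let $\|x-x^*\|\le1$ and $\bar u=(u^1+u^2)/2$. Fix $j\in\{1,2\}$, and let $a_i$ be the positive part of the $j$th entry of $\bar u_i$. Then*

$$G(x)\ge\max\{\|x^1-x^2\|,\|x^3\|\}.\tag{3.7}$$

*If $a\ne0$, then, with $h=(h_1,\dots,h_m)$,*

$$2G(x)\ge\max\Big\{\frac1{\|a\|}\sum_i\sigma_ia_i^2,\ \|(a-3h)_+\|\Big\}.\tag{3.8}$$

*Proof.* Let $e\in\mathbb R^n$ be a unit vector. At $y=x^*+(0,0,e)$ we have $F(y)=(e,-e,0)$, so $G(x)\ge\langle e,x^1-x^2\rangle$. Next put $w=(V^\top e)_+$ and $y=x^*+(-Vw,e-Vw,0)$. All arguments of $\mathcal S$ at this point are nonpositive. Hence $F(y)=(0,0,e)$ and $G(x)\ge\langle e,x^3\rangle$. This proves (3.7).

For (3.8), we may assume $j=1$ by symmetry. Take $g,t\in\mathbb R^m$ with

$$0\le g\le t,\qquad\|g\|\le1,\qquad\|t\|\le7.$$

Put $q_i=(g_i,0)$, and let $\pi\in\Pi$ be the unique solution of

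$$B^\top q-(\mu_it_i)_{i=1}^m-M\pi\in N_\Pi(\pi).\tag{3.9}$$

Write $(B\pi)_i=\beta_i\mathbf 1$, so that $0\le\beta_i\le3h_i$. Define $v^+,v^-\in Y$ by

$$v_i^\pm=(\beta_i\pm g_i,\ -t_i-\beta_i\mp g_i).$$

Then $(A^\top v^\pm)_i=-\mu_it_i$. Furthermore,

$$(v^+-B\pi-q)_i=(0,-t_i-2\beta_i-g_i),\qquad(v^-+2q-B\pi-q)_i=(0,-t_i-2\beta_i+g_i),$$

and both vectors belong to $N_{Y_+}(q)$. Consequently,

$$\mathcal S(v^+,v^+)=\mathcal S(v^-,v^-+2q)=(\pi,q).$$

Since $\|v^\pm\|\le7+4\sqrt2<13$, the point $y=x^*+(Vv^+,Vv^-,0)$ lies in $X$. At this point,

$$\langle F(y),x-y\rangle=\langle A\pi+q,\,2\bar u-v^+-v^-\rangle+\langle V(v^--v^+),x^3\rangle.$$

The last term is at least $-3\|x^3\|\ge-3G(x)$. We obtain

$$2G(x)\ge\sum_ig_i(\bar u_{i,1}-\beta_i)+\sum_i\mu_i\pi_i\big(\langle\mathbf 1,\bar u_i\rangle+t_i\big).\tag{3.10}$$

We now make two choices of $g$ and $t$. First take

$$g_i=\frac{\sigma_ia_i}{\|a\|},\qquad t_i=g_i+\frac{(B^\top q)_i}{\mu_i}.$$

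Since $\sigma_i$ is nonincreasing and $\sigma_i/\mu_i=h_i/r_i^2$,

$$\frac{(B^\top q)_i}{\mu_i}=\frac3{\mu_i}\sum_{l\ge i}h_lg_l\le\frac{3h_i}{r_i^2\|a\|}\sum_{l\ge i}h_la_l.$$

Lemma 2.1, with $\lambda_i=h_i^2$ and $c_i=a_i/h_i$, bounds the norm of this vector by $6$. Hence $\|t\|\le7$. For this choice (3.9) is solved by $\pi=0$, and (3.10) gives the first bound in (3.8).

The second bound is trivial if $(a-3h)_+=0$. Otherwise take

$$g=\frac{(a-3h)_+}{\|(a-3h)_+\|},\qquad t_i=g_i+|\langle\mathbf 1,\bar u_i\rangle|.$$

Here $\|t\|\le2$, because $\|\bar u\|\le1/\sqrt2$. The second sum in (3.10) is nonnegative, and the first is at least $\|(a-3h)_+\|$. □

**Theorem 3.3.** *The solution set is $X^*=Z\cap X$, and*

$$G(x)\ge\varphi\big(\operatorname{dist}(x,X^*)/7000\big),\quad\forall x\in X.$$

*Proof.* First let $\|x-x^*\|\le1$. Choose $j$ in Lemma 3.2 so that $s:=\|a\|\ge\|\bar u_+\|/\sqrt2$. We claim that

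$$G(x)\ge\varphi(s/12).\tag{3.11}$$

Assume $s>0$, and let $J=\{i\le m\mid r_i<s/12\}$. The restriction of $h$ to $J$ satisfies $\|h_J\|\le s/12$. If $\|a_J\|\ge s/2$, then

$$\|(a-3h)_+\|\ge s/4\ge6\varphi(s/12).$$

Otherwise $\sum_{i\notin J}a_i^2\ge s^2/2$. Since $\sigma_i\ge12\varphi(s/12)/s$ for $i\notin J$, we then have

$$s^{-1}\sum_i\sigma_ia_i^2\ge6\varphi(s/12).$$

In either case (3.8) gives (3.11).

With $z=(x^1+x^2)/2-V\bar u_+$, the point $(z,z,0)$ belongs to $Z$. Therefore

$$\operatorname{dist}(x,Z)\le\|x^1-x^2\|+\|x^3\|+2s.$$

One of $\|x^1-x^2\|$, $\|x^3\|$ and $s$ is thus at least $\operatorname{dist}(x,Z)/4$. By (3.7) and (3.11), $G(x)\ge\varphi(\operatorname{dist}(x,Z)/48)$.

For arbitrary $x\in X$, apply this estimate at $x'=x^*+(x-x^*)/34$. Convexity and $G(x^*)=0$ give $G(x)\ge G(x')$. Since $Z-x^*$ is a cone, $\operatorname{dist}(x',Z)=\operatorname{dist}(x,Z)/34$. Lemma 2.2 now gives the asserted inequality with $Z\cap X$ in place of $X^*$. Finally, these sets coincide, because $F=0$ on $Z$ and $G>0$ on $X\setminus Z$. □

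### 3.3 Evaluations

For $1\le k\le m$, let $\mathcal S^k(u,w)$ be the solution of the variational inequality (3.2) restricted to the face

$$\pi_l=0\ \ (l>k),\qquad q_l=0\ \ (l\ge k).$$

It depends only on the first $k$ blocks of $u$ and $w$. Put $\tau=h_m/(4m)$.

**Lemma 3.4.** *If $w_l=u_l$ and $\|u_l-b_l\|_\infty\le\tau$ for all $l\ge k$, then $\mathcal S(u,w)=\mathcal S^k(u,w)$.*

*Proof.* Let $(\pi,q)=\mathcal S^k(u,w)$ and $c=A^\top u+B^\top q-M\pi$. For $l\ge k$,

$$c_l=E_l\Big(\theta_l-\sum_i\pi_i\Big),\qquad\theta_l:=\frac{\langle\mathbf 1,u_l\rangle}{h_l}.$$

The number $\theta_l$ is within $1/(2m)$ of $4-l/m$. Hence $\theta_k\ge\theta_{k+1}\ge\dots\ge\theta_m>1$, and $c_k\ge c_l>0$ for $l\ge k$.

The vector $\pi$ maximizes $\langle c,\cdot\rangle$ over the given face of $\Pi$. Since $c_k>0$, it satisfies $\sum_i\pi_i=1$. Since $c_l\le c_k$ for $l>k$, it also maximizes over all of $\Pi$. Finally, $(B\pi)_l=3h_l\mathbf 1\ge w_l$ for $l\ge k$. Both inclusions in (3.2) therefore hold. □

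**Theorem 3.5.** *Let $n$ be sufficiently large in terms of $N,\omega$ and $\varphi$, and let $V$ be uniformly distributed. For every method with $N$ evaluations applied to (3.4), we have $\operatorname{dist}(x_{N+1},X^*)>r_{N+1}$ with probability at least $3/4$.*

*Proof.* It suffices to treat a fixed seed. Define $F^k$ by using $\mathcal S^k$ instead of $\mathcal S$ in (3.4). This mapping depends only on the first $2k$ columns of $V$.

Run the method while answering its $k$th query by $F^k(x_k)$. In this run, $x_k$ depends only on the first $2k-2$ columns. By Lemma 2.3, for large $n$ the event

$$\|(V^\top x_k^j)_l\|_\infty\le\tau\qquad(1\le k\le N+1,\ \ l\ge k,\ \ j=1,2)$$

has probability at least $3/4$.

On this event, Lemma 3.4 applies to $\mathcal S(u^1,u^1)$ at $x_k$ and gives $q^1_l=0$ for $l\ge k$. It then applies to $\mathcal S(u^2,u^2+2q^1)$ as well. Hence $F^k(x_k)=F(x_k)$, and the run coincides with the true run.

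At the output we have $u^1_l\ge h_l\mathbf 1$ for $l>N$. Therefore

$$\operatorname{dist}(x_{N+1},X^*)^2\ge\|(u^1)_+\|^2\ge2(r_{N+1}^2-r_{m+1}^2)>r_{N+1}^2.\qquad\square$$

## 4 Complexity Bounds

We first estimate the progress of one extragradient run.

**Lemma 4.1.** *Let $X\subseteq R\mathbb B$, and let $F$ be continuous and monotone and satisfy (1.3). Suppose that $x_0\in X$ and $\operatorname{dist}(x_0,X^*)\le d$, where $0<d\le2R$. Given an integer $k\ge1$, put $t=d/\sqrt k$ and $\eta=t/\omega(t)$, and compute*

$$y_i=P_X(x_i-\eta F(x_i)),\qquad x_{i+1}=P_X(x_i-\eta F(y_i)),\qquad0\le i<k.$$

*Then the average $\bar y$ of the $y_i$ satisfies $G(\bar y)\le6R\,t\,\omega(t)/d$.*

*Proof.* For $u\in X$, the two projections give

$$2\eta\langle F(y_i),x_{i+1}-u\rangle\le\|x_i-u\|^2-\|x_{i+1}-u\|^2-\|x_i-x_{i+1}\|^2,$$

$$2\eta\langle F(x_i),y_i-x_{i+1}\rangle\le\|x_i-x_{i+1}\|^2-\|y_i-x_{i+1}\|^2-\|x_i-y_i\|^2.$$

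Since $\eta\omega(s)\le\max\{s,t\}$ for all $s>0$,

$$2\eta\langle F(y_i)-F(x_i),y_i-x_{i+1}\rangle\le\|x_i-y_i\|^2+t^2+\|y_i-x_{i+1}\|^2.$$

Adding these inequalities and summing over $i$, we get

$$2\eta\sum_i\langle F(y_i),y_i-u\rangle\le\|x_0-u\|^2-\|x_k-u\|^2+d^2.\tag{4.1}$$

For $u=P_{X^*}(x_0)$ the left side is nonnegative. Thus $\|x_k-u\|\le\sqrt2\,d$ and $\|x_k-x_0\|\le(1+\sqrt2)d$.

For arbitrary $u\in X$, the right side of (4.1) is therefore at most $4R(1+\sqrt2)d+d^2\le12Rd$. By monotonicity, the left side is at least $2\eta k\langle F(u),\bar y-u\rangle$. Substituting $\eta k=d^2/(t\omega(t))$ proves the lemma. □

We can now prove the main result.

**Theorem 4.2.** *There are absolute constants $c\in(0,1]$ and $C\ge2$ with the following property. Let $\omega$ be a modulus and $\psi$ a growth function such that*

$$\psi(2R)\le cR\omega(R).\tag{4.2}$$

*Then, for $0<\varepsilon\le R/C$,*

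$$C^{-1}I(C\varepsilon)\le\mathcal N(\varepsilon)\le107\,I(\varepsilon/4).$$

*The upper bound is attained by a deterministic method whose output also satisfies $G(x)\le\psi(\varepsilon)$. The lower bound already holds for $X=R\mathbb B$ in a sufficiently large dimension.*

*Proof.* *Upper bound.* Put $s_j=2^{-j}R$ and start anywhere in $X$. At stage $j=0,1,\dots$, apply Lemma 4.1 to the current point with

$$d=2s_j,\qquad k=\lceil36K(s_j)\rceil.$$

Then $t\le\delta(s_j)/3$, so $t\omega(t)\le s_j\psi(s_j)/(3R)$ and $G(\bar y)\le\psi(s_j)$. By (1.2), $\operatorname{dist}(\bar y,X^*)\le s_j$. The next stage can therefore start from $\bar y$.

Stop after the first stage with $s_j\le\varepsilon$. Condition (4.2) implies $K\ge1$ on $(0,R]$, so stage $j$ uses at most

$$74K(s_j)\le\frac{74}{\log2}\int_{s_j/2}^{s_j}K(s)\frac{ds}s$$

evaluations. Summation gives the upper bound.

*Lower bound.* Replace $F(x)$, $\omega(t)$ and $\psi(s)$ by $F(Rx)/\omega(R)$, $\omega(Rt)/\omega(R)$ and $\psi(Rs)/(R\omega(R))$. This reduces the claim to $R=\omega(1)=1$. Values of $\psi$ beyond $2$ are irrelevant, so we take $\psi(s)/s$ constant there.

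Set $C_0=30\cdot7000\,C_1$ and $c=1/C_0$. Then $\varphi(t):=\psi(C_0t)\le t/2$, and Section 3 applies. With $F$ from (3.4), define

$$\widehat F(x)=\frac{F(30x)}{30C_1},\qquad x\in\mathbb B.$$

By Lemma 3.1, $\widehat F$ is continuous and monotone with modulus $\omega$. Let $d$ be the distance from $x\in\mathbb B$ to its solution set. By Theorem 3.3, its dual gap function satisfies

$$\widehat G(x)=\frac{G(30x)}{900C_1}\ge\frac{\varphi(30d/7000)}{900C_1}\ge\varphi(d/C_0)=\psi(d).$$

Suppose that a method with $N$ evaluations succeeds with probability at least $1/2$ for every $V$. Averaging over $V$ and using Theorem 3.5 gives $r_{N+1}<30\varepsilon$.

It remains to estimate how fast $r_i$ can decrease. By (3.1), $h_i\le\delta(C_0r_i)$. Since $h_i^2\le r_i^2/2$,

$$\log\frac{r_i}{r_{i+1}}\le\frac{h_i^2}{r_i^2}\le\frac{C_0^2}{K(C_0r_i)}.$$

Moreover, $2r_{i+1}\ge r_i$ and $K$ is nonincreasing. Hence

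$$\int_{2C_0r_{i+1}}^{2C_0r_i}K(s)\frac{ds}s\le C_0^2.$$

Summing over $i\le N$ yields $I(60C_0\varepsilon)\le C_0^2N$. We may take $C=C_0^2$. □

**Corollary 4.3.** *Let $\omega(t)=Ht^\nu$ and $\psi(s)=\alpha s^p$, where $0\le\nu\le1\le p$. Assume (4.2) and $0<\varepsilon\le R/C^2$. Up to factors depending only on $p$ and $\nu$,*

$$\mathcal N(\varepsilon)\asymp\begin{cases}\left(\dfrac{HR}{\alpha\varepsilon^{p-\nu}}\right)^{2/(1+\nu)},&p>\nu,\\[3mm]\dfrac{HR}\alpha\log\dfrac R\varepsilon,&p=\nu=1.\end{cases}$$

*Proof.* Here $K(s)=(HR/(\alpha s^{p-\nu}))^{2/(1+\nu)}$. Integrate and apply Theorem 4.2. □

**Corollary 4.4.** *Under (4.2), the following statements are equivalent:*

(a) *$\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$;*

(b) *there are $L,\alpha>0$ such that $\omega(t)\le Lt$ and $\psi(t)\ge\alpha t$ for all $t>0$.*

*Proof.* Since $K$ is nonincreasing, Theorem 4.2 shows that (a) holds exactly when $K$ is bounded near zero. The two variable factors in (2.1) are positive and nonincreasing, so this happens exactly when both are bounded. Since $\delta(s)\to0$ as $s\to0$, that is statement (b). □

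**Remark 4.5.** Consider continuous monotone mappings with $\|F\|\le H$ on $X$. The hard problems for $\omega\equiv H$ belong to this class, because their mappings have a zero. Under the global error bound with $\alpha\le cH/2$, the complexity is therefore of order $(HR/(\alpha\varepsilon))^2$. A single run of Lemma 4.1 with $d=2R$ already attains this order.

Suppose instead that $X^*$ is weakly sharp in the inequality form

$$\langle F(\bar x),x-\bar x\rangle\ge\alpha\|x-\bar x\|,\qquad x\in X,\quad\bar x=P_{X^*}(x).$$

The classical subgradient argument [9] then applies. If $e=\operatorname{dist}(x,X^*)\le d$ and $\eta=\alpha d/(2H^2)$, monotonicity gives

$$\operatorname{dist}(P_X(x-\eta F(x)),X^*)^2\le e^2-2\eta\alpha e+\eta^2H^2\le\Big(1-\frac{3\alpha^2}{4H^2}\Big)d^2.$$

Thus $O((H/\alpha)^2\log(R/\varepsilon))$ evaluations suffice.

We finally consider convex–concave functions $\mathcal L$ on $X=\mathbb B\times\mathbb B$, with $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. A method now knows the two blocks of variables and also receives the values of $\mathcal L$. A separate construction is needed.

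**Theorem 4.6.** *For each $p\ge2$ there is $c_p>0$ with the following property. Let $0<\alpha,\varepsilon\le c_p$ and $\kappa=1/(\alpha\varepsilon^{p-1})$. Consider convex–concave functions on $\mathbb B\times\mathbb B$ with $1$-Lipschitz gradient and $G\ge\alpha\operatorname{dist}(\cdot,X^*)^p$. In sufficiently large dimension, every randomized method that comes within $\varepsilon$ of $X^*$ with probability at least $1/2$ on all these problems needs at least $c_p\kappa/\log\kappa$ evaluations.*

By Corollary 4.3, $O_p(\kappa)$ evaluations suffice.

*Proof.* We reuse some letters from Section 3. Let $m\ge2$ be an integer to be chosen, and put

$$r=2\varepsilon\le\tfrac14,\qquad h=\frac r{\sqrt m},\qquad\eta=\frac h{8m},\qquad\Omega=[-3h,3h]^m.$$

For $\xi\in\mathbb R^m$, let $(D\xi)_i=\xi_i-\xi_{i-1}$, where $\xi_0=0$. Define the closed convex cone $\mathcal C=\{(\xi,s)\mid s\ge0,\ s\ge D\xi\}$ and the function

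$$\Lambda(u,v)=\min_{(\xi,s)\in\mathcal C}\Big\{\langle v,s\rangle+\tfrac12\|s\|^2+\tfrac12\|u-\xi\|^2\Big\}+\tfrac12\operatorname{dist}(u,\Omega)^2.\tag{4.3}$$

This function is convex in $u$ and concave in $v$. The minimizer is $(\xi,s)=P_{\mathcal C}(u,-v)$, so the gradient $(2u-\xi-P_\Omega(u),\,s)$ is $3$-Lipschitz.

For a linear isometry $V:\mathbb R^m\to\mathbb R^n$, let $\mathcal L(x,y)=\Lambda(u,v)/3$, where

$$u_i=\langle V_i,x\rangle+(2-i/m)h,\qquad v_i=\langle V_i,y\rangle+\eta.$$

*Growth.* Put $f(x)=\max_{y\in\mathbb B}\mathcal L(x,y)$, $g(y)=\min_{x\in\mathbb B}\mathcal L(x,y)$ and $U=\{u\in\Omega\mid Du\le0\}$.

We have $\Lambda(u,v)\ge-\frac12\|v_-\|^2$, with equality at $u=0$. The value $u=0$ is attained by some $x$ with $\|x\|\le1/2$. Hence $3g(y)=-\frac12\|v_-\|^2$.

Every $v$ with $\|v\|\le1/2$ is attained by some $y\in\mathbb B$. The minimax theorem therefore gives

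$$3f(x)\ge\min_\xi\Big\{\tfrac12\|(D\xi)_+\|+\tfrac12\|u-\xi\|^2\Big\}+\tfrac12\operatorname{dist}(u,\Omega)^2.$$

For a minimizer $\xi$, put $\xi'=P_\Omega(\xi)$ and $e=\operatorname{dist}(\xi',U)\le3r$. The running minimum $(\min_{0\le l\le i}\xi'_l)_i$ belongs to $U$. Each of its entries differs from that of $\xi'$ by at most $\|(D\xi')_+\|_1$. Thus

$$e\le m\|(D\xi')_+\|\le m\|(D\xi)_+\|.$$

Also, $\|u-\xi'\|\le\operatorname{dist}(u,\Omega)+\|u-\xi\|$. It follows that

$$3f(x)\ge\frac{e^p}{2m(3r)^{p-1}}+\tfrac14\|u-\xi'\|^2,\qquad\operatorname{dist}(u,U)\le e+\|u-\xi'\|.\tag{4.4}$$

Since $\Lambda(u,v)\le0$ for $u\in U$, the saddle value is zero. The set $X^*$ consists of the feasible pairs with $u\in U$ and $v\ge0$.

Let $\bar x$ be the primal solution nearest to $x$, let $x'=(x+\bar x)/2$, and let $y'$ maximize $\mathcal L(x',\cdot)$ over $\mathbb B$. Testing $G$ at $(x',y')$ gives

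$$G(x,y)\ge\langle\nabla_x\mathcal L(x',y'),x'-\bar x\rangle\ge f(x').$$

Similarly, $G(x,y)\ge-g((y+\bar y)/2)$ for the nearest dual solution $\bar y$. These midpoints halve the distances to the respective solution sets. Using (4.4), the formula for $g$, Lemma 2.2 and $p\ge2$, we obtain

$$G\ge\gamma_p\min\{1,(mr^{p-1})^{-1}\}\operatorname{dist}(\cdot,X^*)^p\quad\text{on }X,$$

for some $\gamma_p\in(0,1]$. Choose $m=\lfloor2^{1-p}\gamma_p\kappa\rfloor$. If $c_p$ is small, then $m\ge2$ and the required error bound holds.

*Evaluations.* Suppose that $|\langle V_l,x\rangle|\le\eta$ and $|\langle V_l,y\rangle|\le\eta$ for all $l>k$. Let $\lambda\ge0$ be a multiplier of the constraint $s\ge D\xi$ in (4.3), and set $\lambda_{m+1}=0$. The optimality conditions give

$$\xi_l=u_l-\lambda_l+\lambda_{l+1},\qquad\lambda_l\le v_l+s_l\le4.$$

The last bound uses $\|u\|,\|v\|\le3/2$ and $\|s\|\le\|(u,v)\|$.

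If $l\ge k+2$ and $\lambda_l>0$, then $s_l=(D\xi)_l$, $v_l\le2\eta$ and $u_l-u_{l-1}\le-6\eta$. Consequently,

$$3\lambda_l\le\lambda_{l-1}+\lambda_{l+1}-4\eta.$$

The numbers $M_j=\max_{l\ge j}\lambda_l$ thus satisfy $M_{j+1}\le(2M_j-4\eta)_+/3$ for $j>k$. Hence $\lambda_l=0$ for $l>k+\ell$, where $\ell=O(\log(1/\eta))=O(\log\kappa)$ is an integer independent of $k$.

The constraints with these zero multipliers can be deleted. We then have $\xi_l=u_l\in[-3h,3h]$ and $s_l=0$ for $l>k+\ell$. So the value and gradient of $\mathcal L$ equal those obtained from (4.3) using only its first $k+\ell$ coordinates.

Suppose that $N\ell\le m/2$, and take $V$ uniformly at random. As in Theorem 3.5, answer the $j$th query using only the first $j\ell$ coordinates. For large $n$, Lemma 2.3 shows that with probability at least $3/4$ this run is the true run and its output satisfies $u_l\ge7h/8$ for all $l>m/2$. Every point of $U$ is nonpositive, so the error is then at least $7r/(8\sqrt2)>\varepsilon$. A successful method must therefore have $N>m/(2\ell)$. □

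## 5 Conclusion

For monotone VIPs satisfying (4.2), the integral in (1.4) gives the dimension-free complexity under an error bound for the dual gap function. The restarted extragradient method is optimal throughout this range. Linear convergence requires both a Lipschitz mapping and the linear error bound studied in [24].

The lower bounds use large dimensions and non-singleton solution sets. They make no claim about problems with a unique solution, and they are compatible with the linear rates of cutting-plane methods in fixed dimension [16]. They also hold for the larger pseudo-monotone class, whereas our upper bound uses monotonicity. We do not know whether the logarithm in Theorem 4.6 can be removed.
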